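\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{Necessary and Sufficient Conditions for Convex Hull Exactness of
Nondegenerate Quadratically Constrained Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The semidefinite programming relaxation of a quadratically constrained quadratic
program (QCQP) is convex hull exact if it is exact for every linear term of the
objective function. Convexity, non-intersecting constraints and repeated
eigenvalues give well-known sufficient conditions. This paper proves converses. We
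call a QCQP nondegenerate if its active constraint gradients are linearly
independent, its objective Hessian is nonsingular, and some Lagrangian is strictly
convex. For a feasible nondegenerate QCQP with any number of inequality
constraints, we characterize convex hull exactness through the existence of second
optimal solutions in the ``hard case''. When the linear and constant terms of the
constraints are generic, the criterion reduces, apart from two explicit side
conditions, to a comparison between the number of simultaneously active constraints
and the nullity of the Lagrangian Hessian. When instead the objective Hessian is
generic, it reduces to a non-intersecting constraint condition. For strictly convex
objectives, a form of the last result holds for all strictly feasible systems of
convex or irreducible constraints, even if finitely many valid quadratic
inequalities are added.
\end{abstract}

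\section{Introduction}

A quadratically constrained quadratic program (QCQP) asks for the minimum $\varphi$
of a quadratic function subject to finitely many quadratic inequalities. Its
semidefinite programming (SDP) relaxation \cite{SHOR} yields a lower bound $\psi$,
and is \emph{exact} if it has a rank-$1$ optimal solution. We study the situation
in which exactness holds for every choice of the linear term of the objective
function, with all other data fixed. This is the \emph{convex hull exactness} of
Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK22,WK24}; we say briefly that the QCQP is
\emph{hull-exact}. Under the usual definiteness assumption, the following classes
have this property.
\begin{description}
\item{(a)} Convex QCQPs.
\item{(b)} QCQPs satisfying a non-intersecting quadratic constraint (NIQC)
condition \cite{ARIMA,JOYCE,YANG}, which requires the whole zero set of each
constraint to be feasible.
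\item{(c)} QCQPs whose Hessians have an eigenvalue multiplicity that is large
compared with the number of constraints \cite{BECK,BECKELDAR,JEYAKUMAR,WK22,WK24}.
\end{description}
Kojima, Kim and Arima \cite{KKA} showed that an exact relaxation remains exact when
non-intersecting constraints are added, provided that the new relaxation has an
optimal solution satisfying the KKT (Karush--Kuhn--Tucker) condition. In
particular, (a) and (b) can be combined. Their theorem raises two questions. How
much may nonconvex constraints intersect before exactness is lost? And how far is
their construction from producing all hull-exact QCQPs?

\medskip

We answer both questions for \emph{nondegenerate} QCQPs. These are the feasible
QCQPs that satisfy the linear independence constraint qualification (LICQ), have a
nonsingular objective Hessian, and admit a strictly convex Lagrangian. The starting
point is the hard case of the trust region subproblem \cite{MORE}, in which the
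Hessian of the Lagrangian is singular and a second optimal solution is obtained by
moving along its kernel. Theorem~\ref{th:twin} shows that such second solutions
govern hull-exactness for any number of constraints. Varying the linear term is
essential for a converse: a strictly convex objective whose unconstrained minimizer
is feasible gives an exact relaxation regardless of the constraints.

\medskip

Earlier necessary and sufficient conditions are of a different kind. The tests in
\cite{AILIANG,AIZHANG} concern one objective function and a small number of
constraints. Argue, K{\i}l{\i}n\c{c}-Karzan and Wang \cite{ARGUE} treat all
objective functions and two constraints. The closest result is the criterion of
\cite{WK24}. It asks for a rounding direction at every point of the relaxed
epigraph outside the true one, and is necessary when a cone associated with the
multipliers is facially exposed. Our criterion replaces that assumption by
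nondegeneracy and is tested only at feasible points of the QCQP. This is what makes
explicit classifications possible.

\medskip

Our contributions are the following.
\begin{itemize}
\item We characterize the nondegenerate hull-exact QCQPs (Theorem~\ref{th:twin}).
\item For nondegenerate QCQPs, we give a single sufficient condition behind (a), (b)
and (c). Its main part states that the number of constraints active at a feasible
point is at most the nullity of the relevant singular Lagrangian Hessians. For any
fixed Hessians and generic linear and constant terms of the constraints, the
condition is also necessary (Theorem~\ref{th:mult}).
\item For fixed constraints and a generic objective Hessian, we show that a
nondegenerate hull-exact QCQP is of one of two types. It is a convex QCQP with
non-intersecting hollows, or it has one constraint whose zero set is feasible and
which alone determines the optimal value (Theorem~\ref{th:generic}).
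\item For strictly convex objectives, we replace LICQ by strict feasibility when
every nonconvex constraint is irreducible. In that setting, finitely many valid
quadratic inequalities cannot compensate for intersecting constraints, except for a
null set of objective Hessians (Theorem~\ref{th:cuts}).
\end{itemize}

\subsection*{Outline of the paper}

Section~\ref{sec:prelim} introduces the problem, its KKT pairs and some facts on
quadrics. Theorems~\ref{th:twin} and~\ref{th:mult} are stated, compared with
existing results and proved in Section~\ref{sec:main}. Section~\ref{sec:niqc}
establishes the necessity of non-intersecting constraints. Examples are given in
Section~\ref{sec:examples}, and concluding remarks in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Let $\Sym^n$ be the space of $n\times n$ symmetric matrices with the trace inner
product. For $I\subseteq\{1,\dots,m\}$, let $\R^I$ be the space of vectors in $\R^m$
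that vanish outside $I$. Let $\R^I_+$ and $\R^I_{++}$ be its subsets of vectors
that are nonnegative and positive on $I$, respectively. A property holds for
\emph{generic} data if it holds outside a proper algebraic subset.

We use the following facts on semialgebraic sets \cite[Chapters 2 and 9]{BCR}. Sets
defined from polynomial inequalities by quantifiers are semialgebraic. Taking
closures or semialgebraic images does not increase dimension, and dimensions add
along the fibers of a projection. A semialgebraic subset of a nonempty semialgebraic
set $X$ whose complement is dense in $X$ has smaller dimension than $X$. Outside a
subset of smaller dimension, $X$ is a smooth manifold on which a given
semialgebraic function is smooth. A semialgebraic subset of $\R^d$ without interior
points lies in a proper algebraic subset.

\subsection{A QCQP and its SDP relaxation}

Let $P,A_i\in\Sym^n$, $c,b_i\in\R^n$ and $\gamma_i\in\R$ $(1\le i\le m)$. Define
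\[
f_c(u)=u^TPu-2c^Tu,\qquad q_i(u)=u^TA_iu+2b_i^Tu+\gamma_i,
\]
and $F=\{u\in\R^n: q_i(u)\ge0\ (1\le i\le m)\}$. We refer to $P$ and $A_i$ as
Hessians, ignoring the factor $2$. The constraint $q_i\ge0$ is convex when $q_i$ is
concave. The QCQP and its SDP relaxation are
\begin{align}
\varphi(c)&=\inf\{f_c(u):u\in F\},\label{eq:qcqp}\\
\psi(c)&=\inf\left\{\ip{P}{U}-2c^Tu:
\begin{array}{l}U\succeq uu^T,\\
\ip{A_i}{U}+2b_i^Tu+\gamma_i\ge0\ (1\le i\le m)\end{array}\right\}.\label{eq:sdp}
\end{align}
QCQP~\eqref{eq:qcqp} is \emph{hull-exact} if $\varphi(c)=\psi(c)$ for every
$c\in\R^n$. Let
\[
H(\mu)=P-\sum_{i=1}^m\mu_iA_i,\qquad I(x)=\{i:q_i(x)=0\}.
\]
We call the QCQP \emph{nondegenerate} if it satisfies the following assumptions.
\begin{description}
\item[(A1)] $F\ne\emptyset$, and $H(\bar\mu)\succ O$ for some $\bar\mu\ge0$.
\item[(A2)] For every $x\in F$, the vectors $A_ix+b_i$ $(i\in I(x))$ are linearly
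independent.
\item[(A3)] $P$ is nonsingular.
\end{description}
Under (A1), the strictly convex function $f_c-\sum_i\bar\mu_iq_i$ bounds $f_c$ from
below on $F$. Hence $\varphi$ and $\psi$ are finite concave functions, and
\eqref{eq:qcqp} has optimal solutions, which stay bounded when $c$ does. In
particular, $\varphi(c)=\psi(c)$ if and only if \eqref{eq:sdp} has an optimal
solution with $U=uu^T$. If $x$ is optimal for $c$, then $-2x$ is a supergradient of
$\varphi$ at $c$. If $x$ is the only optimal solution, then $\varphi$ is
differentiable at $c$ by Danskin's theorem.

\subsection{KKT pairs and their twins}

Define
\begin{align*}
N&=\{(x,\mu): x\in F,\ \mu\in\R^{I(x)}_+\},&
C(x,\mu)&=H(\mu)x-\textstyle\sum_i\mu_ib_i,\\
N_+&=\{(x,\mu)\in N:H(\mu)\succeq O\},&
N_{++}&=\{(x,\mu)\in N:H(\mu)\succ O\}.
\end{align*}
A pair $(x,\mu)\in N$ satisfies the KKT condition for $c=C(x,\mu)$. For this $c$,
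\begin{equation}\label{eq:identity}
f_c(u)-f_c(x)=(u-x)^TH(\mu)(u-x)+\sum_{i=1}^m\mu_iq_i(u)
\quad\text{for every }u\in\R^n.
\end{equation}
We call $x'$ a \emph{twin} of $(x,\mu)\in N_+$ if
\[
x'\in F,\quad x'\neq x,\quad H(\mu)(x'-x)=0,\quad \mu_iq_i(x')=0\ (1\le i\le m).
\]
By \eqref{eq:identity}, the optimal solutions for $c=C(x,\mu)$ are exactly $x$ and
the twins of $(x,\mu)$. The next lemma collects standard facts. The chart in (iv)
goes back to Kojima \cite{KOJIMA}.

\begin{lemma}\label{le:kkt}
Assume (A1) and (A2).
\begin{description}
\item{(i)} $\varphi(c)=\psi(c)$ if and only if $c\in C(N_+)$.
\item{(ii)} If $(x,\mu)$ and $(x',\mu')$ are distinct pairs in $N_+$ with the same
image under $C$, then $\mu'=\mu$ and $x'$ is a twin of $(x,\mu)$.
\item{(iii)} The restriction of $C$ to $N_+$ is proper.
\item{(iv)} $N$ is a topological manifold of dimension $n$, and $C(N_{++})$ is open.
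\end{description}
\end{lemma}

\begin{proof}
By (A2), there is a point $u^0$ with $q_i(u^0)>0$ for all $i$. Thus \eqref{eq:sdp}
is strictly feasible, and
$\psi(c)=\max_{\mu\ge0}\inf_u\,(f_c(u)-\sum_i\mu_iq_i(u))$. Suppose that
$\varphi(c)=\psi(c)$, that $\mu$ attains the maximum, and that $x$ solves
\eqref{eq:qcqp}. Then $x$ minimizes the Lagrangian and complementarity holds, so
$(x,\mu)\in N_+$ and $c=C(x,\mu)$. The converse in (i) follows from
\eqref{eq:identity}.

In (ii), $x'$ is optimal, so it equals $x$ or is a twin. Hence $(x',\mu)\in N$ and
$C(x',\mu)=C(x',\mu')$. Now (A2) at $x'$ gives $\mu=\mu'$, and therefore $x'\ne x$.

For (iii), $N_+$ is closed, and $x$ is bounded when $c$ is bounded. So is $\mu$,
since $\sum_i\mu_iq_i(u^0)\le f_c(u^0)-f_c(x)$.

For (iv), let $(x,\mu)\in N$ and $I=I(x)$. Complete $q_i$ $(i\in I)$ to a local
coordinate system at $x$ by a map $z$ into $\R^{n-|I|}$. Then
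$(x',\mu')\mapsto\bigl((q_i(x')-\mu'_i)_{i\in I},z(x')\bigr)$ is a chart of $N$.
The set $N_{++}$ is open in $N$, and $C$ is injective on it by (ii). Its image is
open by invariance of domain.
\end{proof}

The following lemma does not require (A2).

\begin{lemma}\label{le:virtual}
Assume that (A1) holds and that \eqref{eq:qcqp} is hull-exact. Let $(x,\mu)\in N_+$.
If some $x'\in\R^n\setminus\{x\}$ satisfies $H(\mu)(x'-x)=0$ and $q_i(x')=0$
$(i\in I(x))$, then $(x,\mu)$ has a twin.
\end{lemma}

\begin{proof}
Let $c=C(x,\mu)$. For small $\epsilon>0$, the point
$(u,U)=(1-\epsilon)(x,xx^T)+\epsilon(x',x'x'^T)$ is feasible for \eqref{eq:sdp}. By
\eqref{eq:identity}, its objective value is $f_c(x)=\psi(c)$. Hence $-2u\ne-2x$ is a
second supergradient of $\psi=\varphi$ at $c$, and $x$ is not the only optimal
solution.
\end{proof}

\subsection{NIQC conditions and two-sheeted quadrics}

The non-homogenized NIQC condition on a constraint $q_i$ is
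$\{u:q_i(u)=0\}\subseteq F$; see \cite[Section 2.3]{KKA}. Our necessary conditions
take this form except for one adjustment, which is needed because a quadric may
have two sheets.

\begin{lemma}\label{le:quadric}
Let $q$ be a quadratic function with Hessian $A$ that takes both signs. Let
$V=\{q=0\}$ and $Z=\{u\in V:\nabla q(u)\ne0\}$. Then $Z$ is dense in $V$. Either $Z$
is connected or, in suitable affine coordinates,
\[
q(u)=s\,(u_1^2-u_2^2-\dots-u_k^2-\epsilon),\qquad s\in\{1,-1\},\quad\epsilon\in\{0,1\}.
\]
In the latter case we call $q$ \emph{two-sheeted with sign $s$}. Its sheets
$V\cap\{u_1\ge0\}$ and $V\cap\{u_1\le0\}$ are connected, and the following hold.
\begin{description}
\item{(i)} If $s=-1$, the boundary of each connected component of $\{q<0\}$ is a
sheet.
\item{(ii)} If $x,x'\in V$ and $s(x'-x)^TA(x'-x)>0$, no sheet contains both $x$ and
$x'$.
\item{(iii)} If $q$ is irreducible over $\R$, then $Z$ meets each sheet in a
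connected dense subset of that sheet.
\end{description}
\end{lemma}

\begin{proof}
We use the affine normal forms. Either $V=Z$ is the graph of a polynomial, or
$\pm q=\|y\|^2-\|z\|^2-\epsilon$ with $y\in\R^a$, $z\in\R^b$ and possibly further
free variables. Up to a Euclidean factor, $Z$ is then homeomorphic to the sphere
$S^{a-1}$ if $\epsilon=1$, and to $S^{a-1}\times S^{b-1}$ if $\epsilon=0$. This
gives all assertions except (ii). For (ii), each sheet bounds a convex set on which
$sq\ge0$, whereas $sq<0$ at the midpoint of $x$ and $x'$.
\end{proof}

\section{Main Theorems}\label{sec:main}

For $I\subseteq\{1,\dots,m\}$, define
\begin{align*}
V_I&=\{u\in\R^n:q_i(u)=0\ (i\in I)\},\qquad M_I=\{x\in F:I(x)=I\},\\
\Delta_I&=\{\mu\in\R^I_{++}:H(\mu)\succeq O,\ \det H(\mu)=0\}.
\end{align*}
We call $I$ \emph{admissible} if $M_I\ne\emptyset$ and $H(\mu^0)\succ O$ for some
$\mu^0\in\R^I_+$. Let $I$ be admissible and assume (A2). Then $M_I$ is a smooth
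manifold of dimension $n-|I|$. The set $\Delta_I$ is the part of the boundary of the
full-dimensional convex set $\{\mu\in\R^I:H(\mu)\succeq O\}$ that lies in
$\R^I_{++}$. Hence $M_I\times\Delta_I$ is empty or a topological manifold of
dimension $n-1$. It consists of KKT pairs in the hard case.

\begin{theorem}\label{th:twin}
A nondegenerate QCQP is hull-exact if and only if it satisfies conditions (C1) and
(C2) below.
\end{theorem}
\begin{description}
\item[(C1)] There is an admissible set.
\item[(C2)] For every admissible $I$, the pairs that have a twin are dense in
$M_I\times\Delta_I$.
\end{description}

Condition (C1) holds if $P\succ O$, or if a constraint with $A_i\prec O$ is active
at some feasible point. The next theorem turns (C2) into a count of dimensions.

\begin{theorem}\label{th:mult}\mbox{}
\begin{description}
\item{(i)} A nondegenerate QCQP is hull-exact if it satisfies (C1) and conditions
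(C3) and (C4) below. It suffices to assume (C4) for those $I$ for which $|I|=n$ or
$M_I$ is unbounded.
\item{(ii)} Fix $P,A_1,\dots,A_m$ such that $P$ is nonsingular and
$H(\bar\mu)\succ O$ for some $\bar\mu\ge0$. For generic $(b_i,\gamma_i)_{i=1}^m$, if
$F\neq\emptyset$, then the QCQP is nondegenerate, and it is hull-exact if and only if
(C1), (C3) and (C4) hold.
\end{description}
\end{theorem}
\begin{description}
\item[(C3)] $\dim\ker H(\mu)\ge|I|$ for every admissible $I$ and every
$\mu\in\Delta_I$.
\item[(C4)] Let $I$ be admissible, $(x,\mu)\in M_I\times\Delta_I$ and
$\dim\ker H(\mu)=|I|$. If $x+\ker H(\mu)$ meets $V_I$ in exactly two points, then
both are feasible.
\end{description}

For instance, suppose that $P\succ O$, that $F$ is bounded, and that fewer than $n$
constraints are active at each feasible point. For constraints in generic position,
(C3) alone is then necessary and sufficient.

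\subsection{Some existing results related to Theorems~\ref{th:twin}
and~\ref{th:mult}}

Classes (a), (b) and (c) satisfy (C3) and (C4) for different reasons. For a
nondegenerate convex QCQP, every $\Delta_I$ is empty. For a constraint $q_i$ whose
zero set is feasible and meets no other zero set, the only active set containing
$i$ is $\{i\}$, and both conditions are trivial. If all Hessians consist of $k$
identical diagonal blocks, then every singular $H(\mu)$ has nullity at least $k$.
In the nondegenerate case we thus recover the sufficient condition $k\ge m$ of
\cite{BECK,WK24}. Condition (C3) needs no block structure, and it replaces $m$ by
the number of constraints that meet at a feasible point.

Cifuentes, Harris and Sturmfels \cite{CHS} described the set of objective functions
with an exact relaxation as a union of spectrahedral shadows attached to feasible
points. They computed the degree of its boundary for generic equality constraints.
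We adopt their viewpoint in studying $C(N_{++})$. Our task is to decide when this
set lies on both sides of its boundary.

\subsection{Proof of Theorem~\ref{th:twin}}

By (A3), $\det H(\mu)$ is a nonzero polynomial on every $\R^I$. Since $N$ is the
union of the sets $M_I\times\R^I_+$, it follows that
\begin{equation}\label{eq:dim}
\dim(N_+\setminus N_{++})\le n-1,\qquad \dim T\le n-2,
\end{equation}
where $T$ consists of the pairs $(x,\mu)\in N_+\setminus N_{++}$ with $\mu_j=0$ for
some $j\in I(x)$.

\medskip\noindent
\emph{Necessity.} Assume that the QCQP is hull-exact, so that $C(N_+)=\R^n$. By
\eqref{eq:dim}, $N_{++}\ne\emptyset$, which gives (C1).

Suppose that (C2) fails for $I$. Choose $(x,\mu)$ in an open subset of
$M_I\times\Delta_I$ in which no pair has a twin, and let $c=C(x,\mu)$. A
sufficiently small neighborhood $\mathcal U$ of $(x,\mu)$ in $N$ lies in
$M_I\times\R^I_{++}$, and no pair in $\mathcal U\cap N_+$ has a twin. By
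Lemma~\ref{le:kkt}~(ii), each such pair is the only preimage of its image in $N_+$.
Since $C:N_+\to\R^n$ is surjective and proper, every $c'$ near $c$ has a unique
preimage in $N_+$, which lies in $\mathcal U$ and depends continuously on $c'$. By
invariance of domain, these preimages fill a neighborhood of $(x,\mu)$ in the
manifold $N$.

Now let $\mu^0\in\R^I_+$ satisfy $H(\mu^0)\succ O$, and let $0\ne v\in\ker H(\mu)$.
For small $t>0$, the pair $(x,\mu+t(\mu-\mu^0))$ belongs to this neighborhood, and
hence to $N_+$. This is a contradiction, because
\begin{equation}\label{eq:outside}
v^TH(\mu+t(\mu-\mu^0))v=-t\,v^TH(\mu^0)v<0.
\end{equation}

\medskip\noindent
\emph{Sufficiency.} Assume (C1) and (C2). The set $\Omega=C(N_{++})$ is open and
nonempty, and $\varphi=\psi$ on its closure $\overline\Omega$. Suppose that
$\overline\Omega\ne\R^n$. Then the boundary $S$ of $\overline\Omega$ disconnects
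$\R^n$, so $\dim S=n-1$.

Let $T'$ be the set of pairs without a twin that lie in $M_I\times\Delta_I$ for some
admissible $I$. By (C2), $\dim T'\le n-2$. We can therefore choose
$c\in S\setminus C(T\cup T')$ such that, near $c$, the set $S$ is a smooth
hypersurface on which $\varphi$ is smooth. Locally, one of the two sides of $S$ is
disjoint from $\overline\Omega$.

By properness, $c=C(x,\mu)$ for a limit $(x,\mu)$ of pairs $(x^k,\mu^k)\in N_{++}$.
Let $I=I(x)$. Since $I(x^k)\subseteq I$ for large $k$, the set $I$ is admissible.
The matrix $H(\mu)$ is singular because $c\notin\Omega$. As $(x,\mu)\notin T\cup T'$,
we have $\mu\in\Delta_I$, and $(x,\mu)$ has a twin $x'$. Note that $x'\in V_I$. Both
$-2x$ and $-2x'$ are supergradients of $\varphi$ at $c$, and $\varphi$ is smooth
along $S$. Hence $x-x'$ is normal to $S$ at $c$.

Take $\mu^0\in\R^I_+$ with $H(\mu^0)\succ O$. For $0<t\le1$, define
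\[
\mu^t=(1-t)\mu+t\mu^0,\qquad c_t=C(x,\mu^t),\qquad c'_t=C(x',\mu^t).
\]
Both $(x,\mu^t)$ and $(x',\mu^t)$ lie in $N_{++}$. Thus $c_t$ and $c'_t$ trace line
segments in $\Omega$ that start at $c$. The point $x$ is the unique optimal solution
for $c_t$, the point $x'$ is the unique optimal solution for $c'_t$, and
$f_c(x)=f_c(x')$. Consequently,
\[
(c_t-c)^T(x-x')>0>(c'_t-c)^T(x-x').
\]
So $\Omega$ meets both sides of $S$ arbitrarily near $c$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:mult}}

Assume that $H(\mu^0)\succ O$ for some $\mu^0\in\R^I_+$. Choose an open dense
semialgebraic subset $\Delta_I^*$ of $\Delta_I$ that is a smooth hypersurface of
$\R^I$ and on which the rank of $H(\mu)$ is locally constant. These sets do not
depend on $b_i$ or $\gamma_i$. The next lemma shows that the Hessians of the
constraints in $I$ become proportional on the kernel of $H(\mu)$.

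\begin{lemma}\label{le:round}
Let $\mu\in\Delta_I^*$ and $W=\ker H(\mu)$. There are a nonzero $\alpha\in\R^I$ and
a positive definite quadratic form $G$ on $W$ such that $w^TA_iw=\alpha_iG(w)$ for
all $w\in W$ and $i\in I$.
\end{lemma}

\begin{proof}
Let $\mu(t)$ be a smooth curve in $\Delta_I^*$ with $\mu(0)=\mu$. Since the rank is
constant, each $w\in W$ extends to a smooth curve $w(t)\in\ker H(\mu(t))$.
Differentiating $w(t)^TH(\mu(t))w(t)=0$ gives $\sum_i\dot\mu_i(0)\,w^TA_iw=0$. Thus
$(w^TA_iw)_{i\in I}=G(w)\alpha$, where $\alpha$ is a unit normal of $\Delta_I^*$ at
$\mu$ and $G$ is a quadratic form. For $w\ne0$, we have
$0<w^TH(\mu^0)w=G(w)\,\alpha^T(\mu-\mu^0)$. Hence $G$ is positive definite for a
suitable sign of $\alpha$.
\end{proof}

Let $J(x):\R^n\to\R^I$ be the linear map with rows $(A_ix+b_i)^T$ $(i\in I)$. For
$x\in V_I$ and $w\in W$, the lemma gives
\begin{equation}\label{eq:sphere}
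x+w\in V_I\quad\Longleftrightarrow\quad 2J(x)w+G(w)\alpha=0 .
\end{equation}

\noindent
\emph{Proof of (i).} We verify (C2). Let $I$ be admissible, and let $\mathcal U$ be
a nonempty open subset of $M_I\times\Delta_I$. Choose $(x,\mu)\in\mathcal U$ with
$\mu\in\Delta_I^*$, and let $W=\ker H(\mu)$. Let $\pi:M_I\to\R^n/W$ be the natural
projection. Two distinct points in a fiber of $\pi$ are twins for the multiplier
$\mu$. The kernel of the differential of $\pi$ at $x$ is $W\cap\ker J(x)$. Moving $x$
slightly, we may assume that its dimension is constant near $x$.

If this dimension is positive, then the fiber through $x$ has positive dimension by
the constant rank theorem, and $(x,\mu)$ has a twin.

Otherwise $J(x)$ is injective on $W$. By (C3), $\dim W=|I|$, and $J(x)$ maps $W$
bijectively onto $\R^I$. Let $w^0\in W$ satisfy $J(x)w^0=\alpha$. The only nonzero
solution of \eqref{eq:sphere} is $w=-2w^0/G(w^0)$. If (C4) holds for $I$, then $x+w$
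is a twin.

It remains to treat this second case without (C4) when $|I|<n$ and $M_I$ is bounded.
We first show that $M_I$ is closed. A limit point of $M_I$ has an active set
$I'\supseteq I$, which is admissible. For small $t>0$, the matrix
$H(\mu-t(\mu-\mu^0))$ is positive definite, while $H(\mu+t(\mu-\mu^0))$ has a
negative eigenvalue by \eqref{eq:outside}. Both properties persist when the two
multipliers are moved slightly into $\R^{I'}_{++}$, and the segment between them then
meets $\Delta_{I'}$. Hence $\mu$ is a limit of points of $\Delta_{I'}$. Since nullity
is upper semicontinuous, (C3) gives $|I|=\dim W\ge|I'|$, that is, $I'=I$.

Thus $\pi$ maps a compact manifold without boundary into a Euclidean space of the
same positive dimension. It is not surjective, so its degree modulo $2$ is zero.
Every regular value therefore has an even number of preimages \cite[\S4]{MILNOR}.
Since $\pi$ is a local diffeomorphism at $x$, Sard's theorem provides points
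$\tilde x\in M_I$ arbitrarily near $x$ for which $\pi(\tilde x)$ is a regular value.
For such a point, $(\tilde x,\mu)\in\mathcal U$ has a twin.

\medskip\noindent
\emph{Proof of (ii).} For fixed $b=(b_i)$, Sard's theorem shows that (A2) holds for
almost every $\gamma=(\gamma_i)$. The set of $(b,\gamma)$ for which (A2) fails is
semialgebraic, so (A2) holds generically. Sufficiency then follows from (i).
Condition (C1) is necessary by Theorem~\ref{th:twin}. Condition (C4) is necessary by
Lemma~\ref{le:virtual}, because the second point is the only possible twin.

To treat (C3), fix $I$ such that $H(\mu^0)\succ O$ for some $\mu^0\in\R^I_+$ and such
that some point of $\Delta_I$ has nullity less than $r=|I|$. By upper
semicontinuity, the set $\Delta^-=\{\mu\in\Delta_I^*:\dim\ker H(\mu)<r\}$ is nonempty
and open in $\Delta_I$. Let $d=m(n+1)$. The set
\[
X=\{(b,\gamma,x,\mu): x\in V_I,\ \mu\in\Delta^-\}
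\]
is parametrized by $b$, $(\gamma_j)_{j\notin I}$, $x$ and $\mu$. Its dimension is
$(d-r)+n+(r-1)=d+n-1$. Let $X'\subseteq X$ be the subset on which the map
$\ker H(\mu)\to\R^I/\R\alpha$ induced by $J(x)$ is not injective. For fixed $(x,\mu)$,
this map ranges over all linear maps as $b$ varies, and its domain has dimension at
most $r-1$. It is therefore injective for generic $b$, and $\dim X'\le d+n-2$.

Hence, for generic $(b,\gamma)$, the fiber of $X'$ over $(b,\gamma)$ has dimension at
most $n-2$. By \eqref{eq:sphere}, this fiber contains every pair of
$M_I\times\Delta^-$ that has a twin. If $M_I\ne\emptyset$, then $M_I\times\Delta^-$
has dimension $n-1$, and (C2) fails. There are finitely many sets $I$, so (C3) is
generically necessary. \qed

\section{Necessity of non-intersecting constraints}\label{sec:niqc}

Throughout this section, the constraints are fixed and $P$ varies. The following
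observation lets us prescribe the kernel of the Lagrangian Hessian.

\begin{lemma}\label{le:perturb}
Let $\mathcal P\subseteq\Sym^n$ be an open neighborhood of $P$, and let $H(\mu)$ be
positive semidefinite and singular. There is a nonempty open set
$\Lambda\subseteq\R^n\setminus\{0\}$, invariant under nonzero scalings, with the
following property. For each $v\in\Lambda$, there is a $P_v\in\mathcal P$ such that
$P_v-\sum_i\mu_iA_i$ is positive semidefinite with kernel $\R v$.
\end{lemma}

\begin{proof}
Let $\Pi_v$ be the orthogonal projection onto $v^\perp$. Take
$P_v=\sum_i\mu_iA_i+\Pi_vH(\mu)\Pi_v+\epsilon\Pi_v$, where $\epsilon>0$ is small and
$\R v$ is near a fixed line in $\ker H(\mu)$.
\end{proof}

\subsection{Generic objective Hessians}

\begin{theorem}\label{th:generic}
Fix constraints satisfying $F\ne\emptyset$ and (A2). Each of conditions (N1) and (N2)
below implies that the QCQP is hull-exact. Conversely, for generic $P$, if (A1)
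holds and the QCQP is hull-exact, then (N1) or (N2) holds.
\end{theorem}
\begin{description}
\item[(N1)] $P\succ O$, and every nonconcave $q_i$ has two properties. It is never
active together with another constraint at a feasible point. Moreover, if the
boundary of a connected component of $\{q_i<0\}$ meets $F$, then it is contained in
$F$.
\item[(N2)] $P\not\succeq O$, and there are an index $i$ and a number $\mu_i\ge0$
such that $\{q_i=0\}\subseteq F$ and $P-\mu_iA_i\succ O$.
\end{description}

Condition (N1) is the construction of \cite[Section 4.2]{KKA}, with non-intersection
imposed on each component of a hollow separately. Under (N2), the constraint $q_i$
satisfies the NIQC condition, and the other constraints never affect the optimal
value.

\begin{proof}
Assume (N1). Then (C1) holds. If $I$ is admissible and $\mu\in\Delta_I$, then $I$
contains a nonconcave constraint, so $I=\{i\}$ and (C3) holds. Let $x,x'$ be two
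points as in (C4), and let $w=x'-x$. Then $w^TA_iw=w^TPw/\mu_i>0$, so $q_i<0$ on the
open segment between them. They lie on the boundary of the same component of
$\{q_i<0\}$, and $x'\in F$. Thus Theorem~\ref{th:mult}~(i) applies.

Assume (N2). The minimum of $f_c$ on $\{q_i\ge0\}$ is attained. By the S-lemma
\cite{POLIK}, it equals the value of the SDP relaxation with this single constraint.
Since $P\not\succeq O$, a minimizer satisfies $q_i=0$ and is therefore feasible.
Hence $\psi(c)\ge\varphi(c)$.

For the converse, the matrices $P$ for which the QCQP is nondegenerate and hull-exact
form a semialgebraic set. It suffices to consider an interior point $P$ of this set.
We claim that
\begin{equation}\label{eq:claim}
\Delta_I=\emptyset\quad\text{for every admissible $I$ with $|I|\ge2$.}
\end{equation}
Suppose that $\mu\in\Delta_I$, and fix $x\in M_I$. Apply Lemma~\ref{le:perturb} with
a neighborhood $\mathcal P$ on which the QCQP is nondegenerate and hull-exact and $I$
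is admissible. Let $v\in\Lambda$ be a unit vector. By (C2) for $P_v$, there are
pairs $(x^k,\mu^k)\to(x,\mu)$, with $x^k\in M_I$ and $\mu^k\in\R^I_{++}$, that have
twins $x^k+t_kv^k$, where $t_k\ne0$ and $\|v^k\|=1$. Since the limiting kernel is
$\R v$, we may assume that $v^k\to v$. With $a(v)=(v^TA_iv)_{i\in I}$, we have
$2J(x^k)v^k+t_ka(v^k)=0$. Hence $J(x)v$ and $a(v)$ are linearly dependent. Writing
$g_i=A_ix+b_i$, we obtain
\[
(g_i^Tv)(v^TA_jv)=(g_j^Tv)(v^TA_iv)\qquad(i,j\in I).
\]
These identities hold on the open set $\Lambda$, and hence for all $v$. The vectors
$g_i$ are linearly independent and $|I|\ge2$. By unique factorization, there is a
linear form $\ell$, possibly zero, with $v^TA_iv=\ell(v)\,g_i^Tv$ for all $i\in I$.
Therefore
\[
q_i(u)=h(u)\,g_i^T(u-x)\quad(i\in I),\qquad\text{where } h(u)=2+\ell(u-x).
\]
At a zero of $h$, all these constraints are active and have parallel gradients. By
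(A2), $h$ has no zero in $F$. Thus $g_i^T(u-x)=0$ $(i\in I)$ for every
$u\in F\cap V_I$. Applying this to $x^k$ and its twin gives $g_i^Tv^k=0$, so
$a(v^k)=0$. It follows that $(v^k)^T(P_v-\sum_i\nu_iA_i)v^k$ does not depend on
$\nu\in\R^I$. It vanishes at $\nu=\mu^k$, which contradicts admissibility. This
proves \eqref{eq:claim}.

If $I$ is admissible and $\Delta_I=\emptyset$, then $H\succ O$ on all of the
connected set $\R^I_{++}$. Consequently,
\begin{equation}\label{eq:convex}
I\text{ admissible and }|I|\ge2\quad\Longrightarrow\quad
P\succeq O\text{ and }A_i\preceq O\ (i\in I).
\end{equation}
Since $P$ is nonsingular, either $P\succ O$ or $P\not\succeq O$.

Let $P\succ O$. Then every active set is admissible. Let $q_i$ be nonconcave and
active at some feasible point. By \eqref{eq:convex}, it is always active alone, so
$F\cap V_{\{i\}}$ is open and closed in $V_{\{i\}}$. By Lemma~\ref{le:quadric}, the
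second property in (N1) follows unless $q_i$ is two-sheeted with sign $1$. In that
case, let $\mu_i>0$ be the largest number with $P-\mu_iA_i\succeq O$. Nonzero kernel
vectors $w$ of this matrix satisfy $w^TA_iw>0$. By (C2) and
Lemma~\ref{le:quadric}~(ii), $F$ meets both sheets, and hence contains them. Thus
(N1) holds.

Let $P\not\succeq O$. By (C1) and \eqref{eq:convex}, some singleton $\{i\}$ is
admissible. Every active set containing $i$ is then admissible, and so equals
$\{i\}$. Again $F\cap V_{\{i\}}$ is nonempty, open and closed in $V_{\{i\}}$. This
gives (N2) unless $q_i$ is two-sheeted, say with sign $s$. Consider the interval
$\{\mu_i:P-\mu_iA_i\succeq O\}$, in whose interior the matrix is positive definite.
Its lower endpoint is positive, and nonzero kernel vectors there satisfy $w^TA_iw<0$.
If $s=1$, the interval has a finite upper endpoint, and nonzero kernel vectors there
satisfy $w^TA_iw>0$. Apply (C2) at the lower endpoint if $s=-1$, and at the upper
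endpoint if $s=1$. By Lemma~\ref{le:quadric}~(ii), $F$ meets both sheets, and (N2)
follows.
\end{proof}

\subsection{Degenerate constraints and valid inequalities}

For convex objectives, we can dispense with (A2). This allows tangent constraints as
well as \emph{cuts}, that is, quadratic inequalities valid on $F$ that are added to
strengthen the relaxation. Products of linear constraints are typical cuts. Let
\[
K=\{u\in\R^n:q_i(u)\ge0\text{ for every concave }q_i\}.
\]

\begin{theorem}\label{th:cuts}
Assume that $q_i(u^0)>0$ $(1\le i\le m)$ for some $u^0$, and that every nonconcave
$q_i$ is irreducible over $\R$. Then the following are equivalent.
\begin{description}
\item{(i)} There is a finite family of cuts whose addition makes the QCQP hull-exact
for all $P$ in a set of positive definite matrices of positive Lebesgue measure.
\item{(ii)} Without cuts, $\varphi(c)=\psi(c)$ for every $P\succeq O$ and every $c$.
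\item{(iii)} Every connected component of $\R^n\setminus F$ is a connected component
of $\R^n\setminus K$, or of $\{q_i<0\}$ for some nonconcave $q_i$.
\end{description}
\end{theorem}

\begin{proof}
The implication (ii)$\Rightarrow$(i) is trivial.

(iii)$\Rightarrow$(ii). We may assume that $\varphi(c)$ is finite. The convex set
$\{f_c<\varphi(c)\}$ is empty or lies in one component of $\R^n\setminus F$. Hence
$f_c\ge\varphi(c)$ on $K$ or on some set $\{q_i\ge0\}$. In the first case, every
feasible point $(u,U)$ of \eqref{eq:sdp} has $u\in K$ and objective value at least
$f_c(u)$. In the second case, the S-lemma applies. In both cases
$\psi(c)\ge\varphi(c)$.

(i)$\Rightarrow$(iii). By semialgebraicity, the QCQP with the cuts is hull-exact for
all $P$ in a nonempty open set $\mathcal P$ of positive definite matrices. Let
$q=q_i$ be nonconcave and take both signs. Write $A=A_i$ and $b=b_i$, and define $V$
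and $Z$ as in Lemma~\ref{le:quadric}. Let $Y_i$ be the set of points of $V$ at which
$\nabla q$ vanishes, or at which some constraint or cut that is not a scalar multiple
of $q$ vanishes. Since $q$ is irreducible, $\dim Y_i\le n-2$. The set
$D^0=(F\cap V)\setminus Y_i$ is open in $Z$. Let $D\subseteq F$ be its closure. We
first prove the following assertion.
\begin{quote}
$(*)$ If $x\in D^0$, then the component of $\{q<0\}$ that has $x$ on its boundary has
its whole boundary in $F$.
\end{quote}

Take $P\in\mathcal P$, and let $\mu_i>0$ be the largest number with
$P-\mu_iA\succeq O$. Set all other multipliers to zero, and let $\Lambda$ be given by
Lemma~\ref{le:perturb}. For $v\in\Lambda$, we have $v^TAv=v^TP_vv/\mu_i>0$. The map
\[
\sigma_v(u)=u-2\,\frac{(Au+b)^Tv}{v^TAv}\,v
\]
is an affine involution that preserves $q$. For $x\in V$, the line $x+\R v$ meets $V$
only in $x$ and $\sigma_v(x)$. Let $x\in D^0$ and $\sigma_v(x)\ne x$. All constraints
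and cuts active at $x$ are multiples of $q$. Lemma~\ref{le:virtual}, applied to
$P_v$ and the system with the cuts, yields a twin, which must be $\sigma_v(x)$. Thus
$\sigma_v(D^0)$ is an open subset of $Z$ contained in $F$. Its points outside $Y_i$
are dense in it and belong to $D^0$. Therefore
\[
\sigma_v(D)\subseteq D\quad\text{for every }v\in\Lambda.
\]

Now let $x\in D\cap Z$. Since $\Lambda$ is open, we can choose $v\in\Lambda$ with
$x'=\sigma_v(x)\ne x$. Then $x'\in D\cap Z$. Every $y\in Z$ near $x$ satisfies
$y-x'\in\Lambda$, and so $y=\sigma_{y-x'}(x')\in D$. Hence $D\cap Z$ is open and
closed in $Z$. If $Z$ is connected, then $D=V$. If $q$ is two-sheeted, then $D$
contains the sheets through $x$ and $x'$ by Lemma~\ref{le:quadric}~(iii). For sign
$1$, these sheets are different by part (ii) of that lemma, so again $D=V$. For sign
$-1$, part (i) applies. This proves $(*)$.

Finally, let $R$ be a component of $\R^n\setminus F$. If $R\cap K=\emptyset$, then $R$
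is a component of $\R^n\setminus K$. Otherwise the open set $R$ contains a point $y$
at which all concave constraints are positive. The union of the sets $Y_i$ has
dimension at most $n-2$ and does not contain $u^0$. Moving $y$ slightly, we may
therefore assume that the segment from $y$ to $u^0$ avoids it. Let $x\in F$ be the
first point of this segment outside $R$. Some constraint $q_i$ is negative at points
of the segment that precede $x$ and are arbitrarily near it. The concave constraints
are positive on the whole segment, so $q_i$ is nonconcave, and $x$ lies in the
corresponding set $D^0$. By $(*)$, the component of $\{q_i<0\}$ adjacent to $x$ is a
component of $\R^n\setminus F$. It meets $R$, and hence equals $R$.
\end{proof}

In particular, under the assumptions of Theorem~\ref{th:generic} or
Theorem~\ref{th:cuts}, the QCQP is hull-exact either for all positive definite $P$ or
for almost none.

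\section{Examples}\label{sec:examples}

\subsection{Exact SDP relaxations with intersecting constraints}

In the next three examples, $F$ is nonempty and compact, (A2) holds, and the number
of constraints is arbitrary.

\begin{example}[Extended trust region subproblems]
Let one constraint define a Euclidean ball whose boundary sphere meets $F$, and let
all other constraints be affine. Let $P$ be nonsingular, with a negative smallest
eigenvalue of multiplicity $k<n$. Let $s$ be the largest number of affine constraints
active at a feasible point of the sphere. The admissible sets are the active sets
that contain the ball constraint, and the nullity is $k$ throughout each $\Delta_I$.
By Theorem~\ref{th:mult}, the inequality $k\ge s+1$ is sufficient for hull-exactness,
and it is necessary for constraints in generic position. The dimension condition of
\cite{JEYAKUMAR} has, in place of $s$, the rank of the normals of all the affine
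constraints.
\end{example}

\begin{example}[Complex QCQPs]
Identify $\mathbb{C}^d$ with $\R^{2d}$, where $d\ge2$, and let all Hessians come from
Hermitian matrices. Let $P$ be nonsingular, and assume (C1). Every singular $H(\mu)$
has real nullity at least $2$. Hence the QCQP is hull-exact if no three constraints
are active at a feasible point. Thus ellipsoidal hollows may cross each other and the
outer boundary. The result of \cite{BECKELDAR} concerns two constraints in total.
\end{example}

\begin{example}[Overlapping spherical hollows]
Let $F$ be a ball with open balls removed, and let $P$ be the identity matrix, so that
\eqref{eq:qcqp} is the nearest point problem. Every singular $H(\mu)$ is zero. The
QCQP is hull-exact if at most $n-1$ of the spheres pass through each feasible point.
No condition is imposed on their intersections outside $F$.
\end{example}

\subsection{The role of the assumptions}

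\begin{example}
Let $n\ge2$, $q_i(u)=1-u_i^2$ $(1\le i\le n)$, and let $-P$ be the identity matrix.
The only admissible set is $I=\{1,\dots,n\}$, and $\Delta_I=\{\mu:\min_i\mu_i=1\}$.
Changing the sign of a coordinate with $\mu_i=1$ produces a twin, so the QCQP is
hull-exact by Theorem~\ref{th:twin}. However, (C3), (N1) and (N2) all fail. Thus
genericity cannot be omitted from Theorem~\ref{th:mult}~(ii) or from
Theorem~\ref{th:generic}.
\end{example}

\begin{example}
Let $n=2$, $q_1(u)=u_2$ and $q_2(u)=1+u_1^2-u_2^2$. The lower branch of $\{q_2=0\}$ is
infeasible, so $q_2$ violates the NIQC condition. Nevertheless, condition (iii) of
Theorem~\ref{th:cuts} holds. This is why non-intersection must be stated for
connected components.
\end{example}

\begin{example}
Let $n=3$, $q_1(u)=u_1u_2$ and $q_2(u)=u_1u_3$. The associated cone of positive
semidefinite matrices is generated by its rank-$1$ elements \cite[Theorem 1]{ARGUE}.
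Hence the QCQP is hull-exact for every $P\succ O$; see \cite[Section 4.1]{KKA}. Both
(N1) and condition (iii) of Theorem~\ref{th:cuts} fail. Thus (A2) cannot be omitted
from Theorem~\ref{th:generic}, nor irreducibility from Theorem~\ref{th:cuts}.
\end{example}

\section{Conclusions}\label{sec:concl}

We have characterized the nondegenerate QCQPs whose SDP relaxation is exact for every
linear term. For constraints in generic position, the nullity of the Lagrangian
Hessian in the hard case is the limit on the number of constraints that may meet in
an admissible active set. For a generic objective Hessian, only the non-intersecting
structures (N1) and (N2) remain. In this sense the extension of convex QCQPs in
\cite{KKA} is not only sufficient but, after passing to connected components, also
necessary.

Our results do not cover classes that restrict the linear term, such as those defined
by sign patterns. The converse also remains open when (A2) fails and either the
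objective function is nonconvex or some nonconvex constraint is a product of affine
functions.

\begin{thebibliography}{99}

\bibitem{AILIANG} W.~Ai, W.~Liang and J.~Yuan. On the tightness of an SDP relaxation
for homogeneous QCQP with three real or four complex homogeneous constraints.
arXiv:2304.04174.

\bibitem{AIZHANG} W.~Ai and S.~Zhang. Strong duality for the CDT subproblem: a
necessary and sufficient condition. \emph{SIAM J. Optim.}, 19:1735--1756, 2009.

\bibitem{ARGUE} C.~J.~Argue, F.~K{\i}l{\i}n\c{c}-Karzan and A.~L.~Wang. Necessary and
sufficient conditions for rank-one-generated cones. \emph{Math. Oper. Res.},
48:100--126, 2023.

\bibitem{ARIMA} N.~Arima, S.~Kim and M.~Kojima. Exact SDP relaxations for a class of
quadratic programs with finite and infinite quadratic constraints. arXiv:2409.07213.

\bibitem{BECK} A.~Beck. Quadratic matrix programming. \emph{SIAM J. Optim.},
17:1224--1238, 2007.

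\bibitem{BECKELDAR} A.~Beck and Y.~C.~Eldar. Strong duality in nonconvex quadratic
optimization with two quadratic constraints. \emph{SIAM J. Optim.}, 17:844--860, 2006.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}.
Springer, 1998.

\bibitem{CHS} D.~Cifuentes, C.~Harris and B.~Sturmfels. The geometry of SDP-exactness
in quadratic optimization. \emph{Math. Program.}, 182:399--428, 2020.

\bibitem{JEYAKUMAR} V.~Jeyakumar and G.~Li. Trust-region problems with linear
inequality constraints: exact SDP relaxation, global optimality and robust
optimization. \emph{Math. Program.}, 147:171--206, 2014.

\bibitem{JOYCE} A.~Joyce and B.~Yang. Convex hull results on quadratic programs with
non-intersecting constraints. \emph{Math. Program.}, 205:539--558, 2024.

\bibitem{KOJIMA} M.~Kojima. Strongly stable stationary solutions in nonlinear
programs. In S.~M.~Robinson, editor, \emph{Analysis and Computation of Fixed Points},
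pages 93--138. Academic Press, 1980.

\bibitem{KKA} M.~Kojima, S.~Kim and N.~Arima. Extending exact convex relaxations of
quadratically constrained quadratic programs. arXiv:2504.03204.

\bibitem{MILNOR} J.~W.~Milnor. \emph{Topology from the Differentiable Viewpoint}.
University Press of Virginia, 1965.

\bibitem{MORE} J.~J.~Mor\'e and D.~C.~Sorensen. Computing a trust region step.
\emph{SIAM J. Sci. Stat. Comput.}, 4:553--572, 1983.

\bibitem{POLIK} I.~P\'olik and T.~Terlaky. A survey of the S-lemma. \emph{SIAM Rev.},
49:371--418, 2007.

\bibitem{SHOR} N.~Z.~Shor. Quadratic optimization problems. \emph{Soviet J. Comput.
Systems Sci.}, 25:1--11, 1987.

\bibitem{WK22} A.~L.~Wang and F.~K{\i}l{\i}n\c{c}-Karzan. On the tightness of SDP
relaxations of QCQPs. \emph{Math. Program.}, 193:33--73, 2022.

\bibitem{WK24} A.~L.~Wang and F.~K{\i}l{\i}n\c{c}-Karzan. On semidefinite descriptions
for convex hulls of quadratic programs. arXiv:2403.04752.

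\bibitem{YANG} B.~Yang, K.~Anstreicher and S.~Burer. Quadratic programs with hollows.
\emph{Math. Program.}, 170:541--553, 2018.

\end{thebibliography}

\end{document}
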